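# Doubly Inhomogeneous Reinforcement Learning without Change Point Detection

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies offline reinforcement learning when each of $N$ subjects has its own dynamics, which change at unknown, subject-specific times during $T$ steps. We show that the changes need not be detected, and that not knowing them is asymptotically free. We propose a doubly robust score that learns its weights from the past and its Q-function from the future. Up to an exponentially small term, its bias is bounded by the product of the variation before and after the current time, so an isolated change of any size is harmless. Suppose that Q-functions are linear, abrupt changes are at least $\tau$ steps apart, and the dynamics drift by at most $\zeta$ per step in between. We prove that the minimax error for the average policy value is
$$(NT)^{-1/2}+e^{-\Theta(\tau)}+\zeta(\zeta+1/\tau),$$
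up to a logarithm in the last term. Without drift, the estimator is asymptotically equivalent to an oracle that knows every change point and nuisance function as soon as $\tau\gg\log(NT)$. As a consequence, data can be pooled for policy learning over rectangles that share only an optimal policy.

## 1 Introduction

Offline reinforcement learning (RL) usually treats all observed transitions as coming from one Markov decision process (MDP). In mobile health this is doubtful for two reasons. Participants respond differently to the same prompt, and each participant's response changes during the study. Hu, Li, Shi, Wu and Fryzlewicz (2022) call such environments *doubly inhomogeneous*. They alternate clustering and change point detection to find rectangles of subjects and times with a common transition function. With finitely many rectangles, each of length proportional to $T$, and sufficiently strong changes, their regret is of order $(NT)^{-1/2}$ up to logarithms.

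Their underlying question is how much information can be borrowed over time and population. It remains when there are no rectangles to find. A medical intern's dynamics may change at every rotation, and no two interns need ever have the same dynamics. The number of distinct MDPs then grows almost as fast as the sample. None is estimated accurately, and small changes cannot be dated.

We show that the rate $(NT)^{-1/2}$, and even the oracle variance, are still attainable. It suffices that each MDP lasts for slightly more than $\log(NT)$ steps, and this order cannot be reduced.

### 1.1 Contributions

1. **Methodologically**, we construct a score for the policy value at every subject and time, using one forward and one backward pass over each trajectory. The cost is linear in the sample size, and no change point is estimated.

2. **Theoretically**, we bound the bias of this score under arbitrary non-stationarity (Theorem 1). We determine the minimax rate under abrupt and smooth changes (Theorem 2) and prove an oracle central limit theorem (Theorem 3). We also obtain near-oracle regret when only the optimal policy is locally stationary and homogeneous (Theorem 4). No result requires a minimum size of change.

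### 1.2 Related work

1. **Doubly homogeneous algorithms.** Doubly robust scores for one MDP are due to Tang et al. (2020) and Kallus and Uehara (2022). Shi et al. (2022) develop inference with linear Q-functions. Our backward pass is the gradient temporal difference method of Sutton et al. (2008), run in reverse order. Jain et al. (2021) showed that reversing the order removes the bias caused by Markov dependence. Forward recursions for density ratios appear in Hallak and Mannor (2017).

2. **Singly inhomogeneous algorithms.** Li et al. (2022) and Wei and Luo (2021) test for changes and discard old data. Chen et al. (2024) and Miao et al. (2025) treat stationary heterogeneous subjects through clusters or latent variables. Bi et al. (2026) raise the question of whether pooled subjects should share dynamics, values or optimal actions.

3. **Doubly inhomogeneous algorithms.** Besides Hu et al. (2022), the closest work is Bian et al. (2025). They estimate average rewards at rate $(NT)^{-1/2}$, up to logarithms, when the transition function is a shared component plus subject and time effects. Their time effects may change at every step, so their model and ours are not nested. Both earlier papers tie the subjects' dynamics together, whereas we assume no relation among them.

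Outside RL, Müller and Stadtmüller (1999) and Hao et al. (2023) estimate a noise variance without locating the changes in a mean. Their constructions concern a quadratic functional and independent errors. Fitting two nuisance functions on separate samples is studied by Newey and Robins (2018), and one-sided fits near jumps go back to McDonald and Owen (1986). Exponentially small identification error in stationary panels appears in Chernozhukov et al. (2013). To our knowledge, it is new to assign the two nuisance functions to the two directions of time so that unknown changes cancel.

### 1.3 Organisation of the paper

Section 2 describes the model, Section 3 the method and Section 4 the theory. All proofs are in Appendix A.

## 2 Preliminaries: regimes and double inhomogeneity

### 2.1 Data, values and assumptions

***Data.*** We observe $O_{i,t}=(S_{i,t},A_{i,t},R_{i,t},S_{i,t+1})$, $1\le t\le T$, for $N$ independent subjects, with $NT\ge2$. The state space is standard Borel, the action space is finite and $|R_{i,t}|\le1$. Initial distributions are arbitrary.

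A *regime* $m$ consists of a behaviour policy and a law of the reward and next state given the state and action. Given the past, $O_{i,t}$ is generated from $S_{i,t}$ by a fixed unknown regime $m_{i,t}$. Let $\operatorname{dist}(m,m')$ be the supremum over $s$ of the total variation distance between the two laws of $(A,R,S')$ given $S=s$.

***Values.*** Fix a discount factor $\gamma\in(0,1)$ and a known distribution $\nu$. For a stationary policy $\pi$, let $J_{i,t}(\pi)$ be its expected discounted reward from $\nu$ in the MDP of $m_{i,t}$. As in the regret analysis of Hu et al. (2022), this is the value when the current dynamics persist. Put
$$\bar J(\pi)=\frac1{NT}\sum_{i,t}J_{i,t}(\pi).$$

***Assumptions.*** Let $\phi(s,a)\in\mathbb R^d$ be known features of norm at most one, and let $\phi^\pi(s)=\sum_a\pi(a|s)\phi(s,a)$. Write $\phi_{i,t}=\phi(S_{i,t},A_{i,t})$ and
$$B_{i,t}=\phi_{i,t}\{\phi_{i,t}-\gamma\phi^\pi(S_{i,t+1})\}^\top .$$
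For some $\delta,\lambda\in(0,1)$, the following hold for all regimes that occur and all policies considered.

**Assumption 1 (Mixing).** For each regime $m$ there is a probability measure $\varpi_m$ such that $P_m(S'\in\cdot\mid S=s)\ge\delta\varpi_m(\cdot)$ for all $s$.

Each regime thus has a unique stationary law. Let $\bar B_m$ be the mean of $B$ under it.

**Assumption 2 (Linear Q-functions).** The Q-function of $\pi$ in regime $m$ is $\phi^\top\beta_m$ for some $\beta_m$. For each $i$, every convex combination of the matrices $\bar B_{m_{i,t}}$, $t\ge1$, and $\mathbb EB_{i,t}$, $t\ge2$, has smallest singular value at least $\lambda$.

Both assumptions hold for finite MDPs whose transition and action probabilities are at least $\epsilon$. With indicator features, every such combination has the form $D(I-\gamma P)$, with $P$ stochastic and $D\succeq\epsilon^2I$ diagonal. We may therefore take $\lambda=\epsilon^2(1-\gamma)/\sqrt d$. For general features, the singular value condition holds if the matrices satisfy the usual positivity condition $B+B^\top\succeq2\lambda I$.

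### 2.2 Doubly inhomogeneous environments

Theorem 1 needs no further structure. For minimax statements we use the following class.

An environment belongs to $\mathcal E(\tau,\zeta)$ if each subject's time axis can be divided into *segments* of length at least $\tau$, within which $\operatorname{dist}(m_{i,t},m_{i,t+1})\le\zeta$. Here $\tau$ is a positive integer and $0\le\zeta\le1$.

The segments are unknown and differ across subjects, and changes between segments are unrestricted. Even $\mathcal E(\tau,0)$ allows about $NT/\tau$ unrelated MDPs.

## 3 Forward–backward policy evaluation and learning

### 3.1 Motivation and limitations of existing algorithms

The value is a nonlinear function of the dynamics. Pooling all transitions therefore evaluates an average MDP, whose value generally differs from $\bar J$. Fitting each segment separately typically leaves an incidental parameter bias of order $1/\tau$, even when the segments are known (Hahn and Newey, 2004). Misdating each change by a single step can add an error of the same order. Such biases do not decrease with $N$, and they are negligible only if $\tau\gg\sqrt{NT}$.

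### 3.2 The main idea: one side of every time point is clean

A doubly robust score uses a weight function and a Q-function. It is unbiased if either is unbiased and they are estimated independently. A time point in a long stationary segment has a long stationary past or a long stationary future. We learn the weights from the past and the Q-function from the future, so one of them is nearly unbiased. We do not need to know which.

The order matters. The correct weights depend on the law of the current state, which the past determines. The Bellman equation holds for every law of the current state, including the transient law just after a change.

### 3.3 The detailed algorithm

Fix $\pi$, a step size $\eta>0$ and an integer gap $g\ge1$. Dropping the index $i$, define
$$M_t=\begin{pmatrix}I&B_t\\-B_t^\top&0\end{pmatrix},\qquad r_t=\begin{pmatrix}\phi_tR_t\\0\end{pmatrix},\qquad f=\begin{pmatrix}0\\\int\phi^\pi d\nu\end{pmatrix}.$$

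- **Step 1: Forward pass.** Set $y_1=0$ and $y_{t+1}=y_t+\eta(f-M_t^\top y_t)$.
- **Step 2: Backward pass.** Set $z_t=0$ for $t>T$, and $z_t=z_{t+1}+\eta(r_t-M_tz_{t+1})$ for $t\le T$.
- **Step 3: Scores.** Set $\Gamma_t=f^\top z_{t+g}+y_t^\top(r_t-M_tz_{t+g})$.
- **Output** the scores $\Gamma_{i,t}(\pi)$ and their average $\widehat J(\pi)$.

The first block of $y_t$ estimates the coefficients of the weight function. The second block of $z_t$ estimates those of the Q-function. Since $B_t$ has rank one, each update costs $O(d)$ once the features are computed.

***Policy learning.*** Let $\Pi$ be a finite class of at least two policies, and put $L=\log(NT|\Pi|)$. For a set $\mathcal C$ of subjects, let $\widehat J(\pi;\mathcal C,\ell)$ be the average score over $i\in\mathcal C$ and $t>T-\ell$. For a constant $C_1$, define the set of plausible policies
$$\widehat\Pi(\mathcal C,\ell)=\Big\{\pi\in\Pi:\ \widehat J(\pi;\mathcal C,\ell)\ge\max_{\pi'\in\Pi}\widehat J(\pi';\mathcal C,\ell)-2C_1\sqrt{L/(|\mathcal C|\ell)}\Big\}.$$

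- **Step 4: Clustering.** Given an initial length $\ell_0$, link $i$ and $j$ if $\widehat\Pi(\{i\},\ell_0)$ and $\widehat\Pi(\{j\},\ell_0)$ intersect. Let $\widehat{\mathcal C}_k$ be the connected components.
- **Step 5: Policy selection.** Choose $\widehat\pi_k\in\bigcap_{\ell\le n}\widehat\Pi(\widehat{\mathcal C}_k,\ell)$, where $n\le T$ is the largest integer for which this intersection is non-empty.

## 4 Theory

Constants $c,C,c_0,C_1>0$ depend only on $\delta$ and $\lambda$ unless stated otherwise. We write $\|X\|_q=(\mathbb E|X|^q)^{1/q}$, and put $\kappa=\lambda^2/528$ and $g_0=\lceil2\delta^{-1}\log(NT)\rceil$.

### 4.1 Evaluation errors

Table 1 summarises the findings.

**Table 1.** Minimax error for the average value.

| Changes | Spacing | Error |
|---|---|---|
| abrupt | $\tau\ge C\log(NT)$ | $(NT)^{-1/2}$ |
| abrupt | $\tau\le c\log(NT)$ | $e^{-\Theta(\tau)}$ |
| abrupt and smooth | $\tau\ge C\log(NT)$ | $(NT)^{-1/2}+\zeta^2+\zeta/\tau$, up to a logarithm |

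Define the past and future variations
$$\Delta^-_{i,t}=\sup_{h\ge1}e^{-\kappa\eta h}\operatorname{dist}(m_{i,t-h},m_{i,t}),\qquad \Delta^+_{i,t}=\sup_{h\ge0}e^{-\kappa\eta h}\operatorname{dist}(m_{i,t+g+h},m_{i,t}).$$
The distance is taken to be one when a time index lies outside $\{1,\dots,T\}$.

**Theorem 1.** *Suppose Assumptions 1 and 2 hold, $q\ge2$ and $\eta\le c_0/q$. Then for every $(i,t)$,*
$$|\mathbb E\Gamma_{i,t}-J_{i,t}|\le C\big(\Delta^-_{i,t}\Delta^+_{i,t}+e^{-\delta g/2}\big).\tag{1}$$
*For all deterministic weights $w_{i,t}$,*
$$\Big\|\sum_{i,t}w_{i,t}(\Gamma_{i,t}-\mathbb E\Gamma_{i,t})\Big\|_q\le C\Big(q\sum_{i,t}w_{i,t}^2\Big)^{1/2}.\tag{2}$$

Suppose $t$ lies in an interval of length $\tau$ on which subject $i$'s regime is constant. Whatever happens outside that interval,
$$\Delta^-_{i,t}\Delta^+_{i,t}\le e^{-\kappa\eta(\tau-g)}.\tag{3}$$
This includes the first step after a change and the endpoint $T$. Thus the scores concentrate like independent, nearly unbiased observations of the individual values, and they may be averaged over any fixed set of subjects and times.

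For a choice $\widehat\pi$ between two policies, define the regret as $\max_\pi\bar J(\pi)-\bar J(\widehat\pi)$.

**Theorem 2.** *Let $\tau\le T/3$, and consider the environments in $\mathcal E(\tau,\zeta)$ that satisfy Assumptions 1 and 2.*

*(a) With $\eta=c_0/2$ and $g=\min(\lceil\tau/2\rceil,g_0)$,*
$$\|\widehat J-\bar J\|_2\le C\big\{(NT)^{-1/2}+e^{-c\tau}+\zeta(\zeta+1/\tau)\log(NT)\big\}.$$
*The same bound holds for the expected regret of maximising $\widehat J$ over two policies.*

*(b) Let $\delta\le1/2$ and $\lambda\le(1-\gamma)/16$. There is a model with two states, two actions and two policies in which the minimax mean absolute error and the minimax expected regret are both at least*
$$c\big\{(NT)^{-1/2}+e^{-C\tau}+\zeta(\zeta+1/\tau)\big\},$$
*where $c$ and $C$ depend only on $\gamma$.*

The frequency $1/\tau$ of abrupt changes enters polynomially only through its product with the drift. This contrasts with tracking a changing parameter, where each change has an unavoidable cost (Gafni et al., 2026). Once $\tau\ge2g_0$, the estimator uses neither $\tau$ nor $\zeta$.

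The lower bound $e^{-C\tau}$ holds even if the segments are revealed. Hence, without drift, the spacing required for the rate $(NT)^{-1/2}$ has order $\log(NT)$ whether the change points are known or unknown.

### 4.2 The oracle property

An oracle that knows every change point, weight function and Q-function would use the doubly robust estimator $\bar J+(NT)^{-1}\sum_{i,t}\xi_{i,t}$. Here, with $m=m_{i,t}$ and $\alpha_m=\bar B_m^{-\top}\int\phi^\pi d\nu$,
$$\xi_{i,t}=\alpha_m^\top(\phi_{i,t}R_{i,t}-B_{i,t}\beta_m).$$
Put $\sigma^2=(NT)^{-1}\sum_{i,t}\mathbb E\xi_{i,t}^2$ and $\widehat\sigma^2=(NT)^{-1}\sum_{i,t}(\Gamma_{i,t}-f^\top z_{i,t+g})^2$.

**Theorem 3.** *Let $NT\to\infty$ along environments in $\mathcal E(\tau,\zeta)$ satisfying Assumptions 1 and 2 with fixed $\delta,\lambda$. Take $g=g_0$ and suppose that*
$$\eta\to0,\qquad\eta g\ge1,\qquad\eta\tau/g\to\infty,\qquad\eta^{-1}g\,\zeta(\zeta+1/\tau)=o\{(NT)^{-1/2}\}.$$
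*Then*
$$\sqrt{NT}\,\Big\|\widehat J-\bar J-\frac1{NT}\sum_{i,t}\xi_{i,t}\Big\|_2\to0.$$
*If $\sigma$ is bounded away from zero, then $\sqrt{NT}(\widehat J-\bar J)/\widehat\sigma$ converges in distribution to $\mathcal N(0,1)$.*

A suitable $\eta$ exists whenever $\tau\gg\log(NT)$ and $\zeta(\zeta+1/\tau)\log(NT)\ll(NT)^{-1/2}$. For a single finite MDP, $\xi$ is the efficient influence function (Kallus and Uehara, 2022). In that case, guarding against nearly $NT/\log(NT)$ unknown changes loses no asymptotic efficiency.

### 4.3 Regret analysis

Let $\operatorname{Reg}(\pi;\mathcal C,\ell)$ be the average of $\max_{\pi'\in\Pi}J_{i,t}(\pi')-J_{i,t}(\pi)$ over $i\in\mathcal C$ and $t>T-\ell$. We impose the local stationarity and homogeneity conditions of Hu et al. (2022) on the optimal policy alone.

**Assumption 3 (Policy rectangles).** There are a partition $\mathcal C_1,\dots,\mathcal C_K$ of the subjects, lengths $\tau_k^*\ge\ell_0$ and policies $\pi_k^*\in\Pi$ such that the following hold.

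1. For $i\in\mathcal C_k$ and $t>T-\tau_k^*$, the policy $\pi_k^*$ maximises $J_{i,t}$ over $\Pi$, and $\Delta^-_{i,t}\Delta^+_{i,t}\le(NT)^{-1/2}$.
2. For $i$ and $j$ in different clusters and every $\pi\in\Pi$, at least one of $\operatorname{Reg}(\pi;\{i\},\ell_0)$ and $\operatorname{Reg}(\pi;\{j\},\ell_0)$ exceeds $4C_1\sqrt{L/\ell_0}$.

The partition, its size and the lengths are unknown. By (3), with the tuning below, the variation condition holds if each regime in the rectangles lasts at least $CL\log(NT)$ steps.

**Theorem 4.** *Take $\eta=c_0/(3L)$, $g=g_0$ and $C_1$ sufficiently large. Under Assumptions 1–3, with probability at least $1-(NT)^{-1}$, the partition is recovered exactly and*
$$\operatorname{Reg}(\widehat\pi_k;\mathcal C_k,\ell)\le4C_1\sqrt{\frac{L}{|\mathcal C_k|\ell}}\qquad\text{for all }k\text{ and all }\ell\le\tau_k^*.$$

We make three comparisons.

- **Oracle.** Up to $\sqrt L$, this rate cannot be improved even for a known rectangle generated by one MDP. This follows from Case 1 in Appendix A.4.
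- **Stationary rectangles.** If each subject's regime is constant on its rectangle, the bound at $\ell=\tau_k^*$ also bounds the regret at time $T$. The population regret is then $O\{(KL/(N\min_k\tau_k^*))^{1/2}\}$. This is the rate of Hu et al. (2022), although all $N$ transition functions may differ and the changes may be arbitrarily small.
- **Changing rectangles.** If the regimes keep changing, the bound concerns average regret over each recent window. It need not transfer to time $T$, because policies that were nearly tied earlier may differ greatly in the last segment.

Our assumptions do not contain all those of Hu et al. (2022). They allow nonlinear Q-function classes and separate clusters by their dynamics, whereas we use linear Q-functions and separate clusters by their good policies. Our tuning needs lower bounds on $\delta$ and $\lambda$, and Steps 4 and 5 enumerate $\Pi$. We have not matched the constants in the exponent of Theorem 2 or removed its logarithm, and we report no experiments.

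## References

Bi, X., Hilligoss, S., Pinkerton, C., Tang, X., Xue, F. and Qu, A. (2026) Heterogeneity and subgrouping in modern statistics and AI. arXiv:2610.34660.

Bian, Z., Shi, C., Qi, Z. and Wang, L. (2025) Off-policy evaluation in doubly inhomogeneous environments. *J. Am. Statist. Ass.* arXiv:2306.08719.

Cai, T. T. and Low, M. G. (2011) Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. *Ann. Statist.*, **39**.

Chen, E. Y., Song, R. and Jordan, M. I. (2024) Reinforcement learning in latent heterogeneous environments. *J. Am. Statist. Ass.*

Chernozhukov, V., Fernández-Val, I., Hahn, J. and Newey, W. (2013) Average and quantile effects in nonseparable panel models. *Econometrica*, **81**.

Gafni, T., Iyengar, G. and Zeevi, A. (2026) The cost of learning under multiple change points. arXiv:2602.11406.

Hahn, J. and Newey, W. (2004) Jackknife and analytical bias reduction for nonlinear panel models. *Econometrica*, **72**.

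Hallak, A. and Mannor, S. (2017) Consistent on-line off-policy evaluation. *ICML*.

Hao, N., Niu, Y. S. and Xiao, H. (2023) Equivariant variance estimation for multiple change-point model. *Electron. J. Statist.* arXiv:2108.09431.

Hu, L., Li, M., Shi, C., Wu, Z. and Fryzlewicz, P. (2022) Doubly inhomogeneous reinforcement learning. arXiv:2211.03983.

Jain, P., Kowshik, S. S., Nagaraj, D. and Netrapalli, P. (2021) Streaming linear system identification with reverse experience replay. arXiv:2103.05896.

Kallus, N. and Uehara, M. (2022) Efficiently breaking the curse of horizon in off-policy evaluation with double reinforcement learning. *Oper. Res.*, **70**.

Li, M., Shi, C., Wu, Z. and Fryzlewicz, P. (2022) Testing stationarity and change point detection in reinforcement learning. arXiv:2203.01707.

McDonald, J. A. and Owen, A. B. (1986) Smoothing with split linear fits. *Technometrics*, **28**.

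McLeish, D. L. (1974) Dependent central limit theorems and invariance principles. *Ann. Probab.*, **2**.

Miao, R., Shahbaba, B. and Qu, A. (2025) Reinforcement learning for individual optimal policy from heterogeneous data. arXiv:2505.09496.

Morgan, A. P. and Narendra, K. S. (1977) On the stability of nonautonomous differential equations $\dot x=[A+B(t)]x$, with skew symmetric matrix $B(t)$. *SIAM J. Control Optim.*, **15**.

Müller, H.-G. and Stadtmüller, U. (1999) Discontinuous versus smooth regression. *Ann. Statist.*, **27**.

Newey, W. K. and Robins, J. M. (2018) Cross-fitting and fast remainder rates for semiparametric estimation. arXiv:1801.09138.

Rio, E. (2009) Moment inequalities for sums of dependent random variables under projective conditions. *J. Theor. Probab.*, **22**.

Shi, C., Zhang, S., Lu, W. and Song, R. (2022) Statistical inference of the value function for reinforcement learning in infinite horizon settings. *J. R. Statist. Soc.* B, **84**.

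Srikant, R. and Ying, L. (2019) Finite-time error bounds for linear stochastic approximation and TD learning. *COLT*.

Sutton, R. S., Szepesvári, C. and Maei, H. R. (2008) A convergent $O(n)$ algorithm for off-policy temporal-difference learning with linear function approximation. *NeurIPS*.

Tang, Z., Feng, Y., Li, L., Zhou, D. and Liu, Q. (2020) Doubly robust bias reduction in infinite horizon off-policy estimation. *ICLR*.

Wei, C.-Y. and Luo, H. (2021) Non-stationary reinforcement learning without prior knowledge: an optimal black-box approach. *COLT*.

Wu, W. B. (2005) Nonlinear system theory: another look at dependence. *Proc. Natn. Acad. Sci. USA*, **102**.

## Appendix A: Notations and proofs

### A.1 Notations

We drop $i$ when treating one subject. The symbol $|\cdot|$ denotes the Euclidean or operator norm, and $\mathcal F_t=\sigma(S_1,O_1,\dots,O_{t-1})$. We have $|B_t|\le2$ and $|M_t|\le3$. Also $d\le2/\lambda$, since $\bar B_m$ has trace norm at most 2. We take $c_0$ small enough that $2\kappa\eta\le\delta/4$.

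Let $\Phi_{u,t}=(I-\eta M_u)\cdots(I-\eta M_{t-1})$, with $\Phi_{t,t}=I$. This matrix is $\mathcal F_t$-measurable, and
$$y_t^\top=\eta f^\top\sum_{u=2}^t\Phi_{u,t},\qquad z_t=\eta\sum_{v=t}^T\Phi_{t,v}r_v.\tag{4}$$

***Targets.*** Let $\bar M_t$ and $\bar r_t$ be the stationary means of $M$ and $r$ under $m_t$. Assumption 2 gives $|\bar M_t^{-1}|\le C$. Put
$$z_t^*=\bar M_t^{-1}\bar r_t=(0,\beta_{m_t}),\qquad y_t^*=\bar M_t^{-\top}f.$$
The first block of $y_t^*$ is $\alpha_{m_t}$, and $J_t=f^\top z_t^*$. The stationary state laws of $m$ and $m'$ differ by at most $\operatorname{dist}(m,m')/\delta$ in total variation. Hence $y_t^*$ and $z_t^*$ are bounded and $C$-Lipschitz in the regime.

Let $e_t=r_t-M_tz_t^*$ and $D_t=f-M_t^\top y_t=(y_{t+1}-y_t)/\eta$. The Bellman equation gives $\mathbb E(e_t\mid\mathcal F_t)=0$. Moreover $\xi_t=y_t^{*\top}e_t$ and
$$\Gamma_t-J_t=y_t^\top e_t+D_t^\top(z_{t+g}-z_t^*).\tag{5}$$

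***Coupling.*** Generate a trajectory from independent innovations $\varepsilon_0=S_1,\varepsilon_1,\dots,\varepsilon_T$. At time $t$, toss a coin with success probability $\delta$. On success draw $S_{t+1}$ from $\varpi_{m_t}$, without reference to $S_t$. Otherwise draw it from the residual kernel. Then draw $(A_t,R_t)$ given $(S_t,S_{t+1})$.

Two trajectories that share their regimes and innovations after time $j$ merge at the next success. Conditionally on everything generated up to time $j$,
$$P(O_v\ne O_v')\le Ce^{-\delta(v-j)},\qquad v\ge j.\tag{6}$$

***Differences.*** Primes denote quantities computed from a second trajectory. Put $\tilde z_t=z_t-z_t'$ and $\psi_v=r_v-r_v'-(M_v-M_v')z_{v+1}'$. Subtracting the recursions gives
$$(y_t-y_t')^\top=-\eta\sum_{v<t}y_v'^\top(M_v-M_v')\Phi_{v+1,t},\qquad\tilde z_t=\eta\sum_{v=t}^T\Phi_{t,v}\psi_v,\tag{7}$$
$$D_t-D_t'=-M_t^\top(y_t-y_t')-(M_t-M_t')^\top y_t'.\tag{8}$$
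The $v$th summands in (7) vanish when $O_v=O_v'$.

We use Rio's (2009) inequality: real martingale differences $X_j$ satisfy $\|\sum_jX_j\|_q^2\le(q-1)\sum_j\|X_j\|_q^2$ for $q\ge2$. For vectors we apply it to each coordinate.

### A.2 Auxiliary lemmas

The first lemma combines blocking, as in Srikant and Ying (2019), with a Lyapunov function for systems of the type studied by Morgan and Narendra (1977).

**Lemma A.1 (Stability).** *If $c_0$ is sufficiently small and $2\le p\le3c_0/\eta$, then for $j\le t$,*
$$\mathbb E(|\Phi_{j,t}|^p\mid\mathcal F_j)^{1/p}\le Ce^{-2\kappa\eta(t-j)}.$$
*This also holds for a trajectory that follows one of the subject's regimes $m$ throughout, from any initial law. It holds too if every $B_u$ is replaced by $\bar B_m$. By (4), $\|y_t\|_p+\|z_t\|_p\le C$.*

*Proof.* **Step 1: a Lyapunov function.** Put $H_1=\bar B_{m_1}$ and $H_u=\mathbb EB_u$ for $u\ge2$. In the two variants put $H_u=\bar B_m$. Assumption 1 gives
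$$|\mathbb E(B_u\mid\mathcal F_j)-H_u|\le4(1-\delta)^{u-j},\qquad u\ge j.\tag{9}$$
Define $G_1=H_1$ and $G_{u+1}=G_u+\eta(H_u-G_u)$. By Assumption 2, the singular values of each $G_u$ lie in $[\lambda,2]$.

For such a matrix $G$ and $x=(x_1,x_2)\in\mathbb R^{2d}$, put $b=x_1-Gx_2$ and $W(x,G)=|x|^2+|b|^2/16$. Then $|x|^2\le W\le2|x|^2$. For any $|H|\le2$, differentiate in the direction
$$\dot x_1=-x_1+Hx_2,\qquad\dot x_2=-H^\top x_1,\qquad\dot G=H-G.$$
Since $\dot b=-b+GH^\top x_1$,
$$\dot W\le-2|x_1|^2-|b|^2/8+|b||x_1|/2\le-(|x_1|^2+|b|^2/16).$$
Also $\lambda^2|x_2|^2\le|x_1-b|^2\le32(|x_1|^2+|b|^2/16)$. Therefore $\dot W\le-\kappa_0W$, where $\kappa_0=\lambda^2/33$.

**Step 2: blocks.** Fix a unit vector $x$. Let $x(u)=\Phi_{j,u}^\top x$ and $W_u=W(x(u),G_u)$. Over a block of length $n$ with $\eta n\le1$,
$$x(u+n)=x(u)-\eta\sum_{v=u}^{u+n-1}M_v^\top x(u)+O(\eta^2n^2|x(u)|),$$
$$G_{u+n}=G_u+\eta\sum_{v=u}^{u+n-1}(H_v-G_u)+O(\eta^2n^2).$$
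Taylor expansion, (9) and Step 1 give $W_{u+n}=W_u(1+X)$, where for an absolute constant $C'$,
$$|X|\le C'\eta n,\qquad\mathbb E(X\mid\mathcal F_u)\le-\kappa_0\eta n+C'\eta/\delta+C'\eta^2n^2.$$
Take $n=\lceil4C'/(\delta\kappa_0)\rceil$. For small $c_0$, the conditional mean is at most $-\kappa_0\eta n/2$ and $|pX|\le2$. Using $e^a\le1+a+a^2$ for $|a|\le1$, and reducing $c_0$ again,
$$\mathbb E\{(1+X)^{p/2}\mid\mathcal F_u\}\le1-p\kappa_0\eta n/4+(C'p\eta n)^2/4\le e^{-p\kappa_0\eta n/8}.$$
Iterate over blocks, noting that $\kappa_0/8=2\kappa$. A final incomplete block costs a factor of at most $(1+3\eta)^n\le e^3$. Summing over the $2d$ coordinate vectors $x$ bounds the operator norm. ∎

A real statistic $Z$ of a trajectory has *$L^q$-influences* $(a_v)$ if, under every coupling of two copies of the trajectory,
$$|Z-Z'|\le\sum_v\mathbf 1(O_v\ne O_v')X_v\quad\text{for some }X_v\ge0\text{ with }\|X_v\|_q\le a_v.$$
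The next lemma uses the resampling device of Wu (2005).

**Lemma A.2 (Concentration).** *If $Z_i$ is a statistic of subject $i$ with $L^q$-influences $(a_{i,v})$, where $q\ge2$, then*
$$\Big\|\sum_i(Z_i-\mathbb EZ_i)\Big\|_q^2\le Cq\sum_{i,v}a_{i,v}^2.$$

*Proof.* For one subject let $\mathcal G_j=\sigma(\varepsilon_0,\dots,\varepsilon_j)$, with $\mathcal G_{-1}$ trivial. Obtain $Z'$ by resampling $\varepsilon_j$. Then
$$\mathbb E(Z\mid\mathcal G_j)-\mathbb E(Z\mid\mathcal G_{j-1})=\mathbb E(Z-Z'\mid\mathcal G_j).$$
By (6) and the conditional Cauchy–Schwarz inequality, this is bounded in absolute value by $C\sum_{v\ge j}e^{-\delta(v-j)/2}\mathbb E(X_v^2\mid\mathcal G_j)^{1/2}$. Its $L^q$ norm is therefore at most $C\sum_{v\ge j}e^{-\delta(v-j)/2}a_v$. Concatenate the subjects' martingales, then apply Rio's inequality and Young's convolution inequality. ∎

### A.3 Proof of Theorem 1

**Step 1: the bias factorises.** The first term of (5) has mean zero. Resample all of $\varepsilon_0,\dots,\varepsilon_t$. The resulting $z_{t+g}'$ is independent of $D_t$, and it equals $z_{t+g}$ outside an event of probability at most $Ce^{-\delta g}$. Hölder's inequality and Lemma A.1 give $|\mathbb ED_t^\top\tilde z_{t+g}|\le Ce^{-\delta g/2}$. Thus
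$$|\mathbb E\Gamma_t-J_t|\le|\mathbb ED_t|\,|\mathbb Ez_{t+g}-z_t^*|+Ce^{-\delta g/2}.$$

**Step 2: the future factor.** Let $u=t+g$. If $u\le T$, the backward recursion gives
$$z_u-z_t^*=\eta\sum_{v=u}^T\Phi_{u,v}e_v+\eta\sum_{v=u}^T\Phi_{u,v}M_v(z_v^*-z_t^*)-\Phi_{u,T+1}z_t^*.$$
The first sum is a martingale, because $\Phi_{u,v}$ is $\mathcal F_v$-measurable. By Rio's inequality and Lemma A.1, that term has $L^6$ norm at most $C\sqrt\eta$.

For the other two terms, note that $|z_v^*-z_t^*|\le Ce^{\kappa\eta(v-u)}\Delta_t^+$ and $e^{-\kappa\eta(T+1-u)}\le\Delta_t^+$. By Lemma A.1 their $L^6$ norms are at most $C\Delta_t^+$. Hence
$$|\mathbb Ez_{t+g}-z_t^*|\le C\Delta_t^+,\qquad\|z_{t+g}-z_t^*\|_6\le C(\sqrt\eta+\Delta_t^+).\tag{10}$$
If $u>T$, then $\Delta_t^+=1$ and (10) is immediate.

**Step 3: the past factor.** We show that $|\mathbb ED_t|\le C\Delta_t^-$. Write $m=m_t$.

Suppose first that the whole trajectory is stationary under $m$. Then $\mathbb E\Phi_{u,v}=\Psi_{v-u}$ depends only on $v-u$. By (4),
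$$\mathbb ED_t^\top=\eta^{-1}\mathbb E(y_{t+1}-y_t)^\top=f^\top\Psi_{t-1}.$$
This has norm at most $Ce^{-2\kappa\eta t}\le C\Delta_t^-$.

We pass to the true law one time point at a time. For $0\le j<t$, let $P_j$ use the true initial law, the true regimes up to time $j$, and $m$ afterwards. Let $P_{-1}$ be the stationary law under $m$. Then $P_{t-1}$ is the true law of $(O_1,\dots,O_t)$.

For $j\ge1$, the laws $P_j$ and $P_{j-1}$ agree with the true law on $\mathcal F_j$, and they differ only in the kernel generating $O_j$. Condition on $\mathcal F_j$ and fix any two values of $O_j$. Continue both trajectories under $m$ with common innovations. By Lemma A.1, the conditional $L^4$ norms of $y_v'$, $v\ge j$, are at most $C(1+|y_j|)$. Equations (6)–(8) and Hölder's inequality bound the conditional mean of $|D_t-D_t'|$ by
$$C(1+|y_j|)\Big\{\eta\sum_{v=j}^{t-1}e^{-\delta(v-j)/2}e^{-2\kappa\eta(t-v)}+e^{-\delta(t-j)/2}\Big\}\le C(1+|y_j|)k_{t-j},$$
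where $k_h=\eta e^{-2\kappa\eta h}+e^{-\delta h/2}$.

This bounds the oscillation in $O_j$ of the conditional mean of $D_t$. Since $\mathbb E|y_j|\le C$,
$$|\mathbb E_{P_j}D_t-\mathbb E_{P_{j-1}}D_t|\le C\operatorname{dist}(m_j,m)\,k_{t-j}.$$
For $j=0$ the laws differ only in the initial state. The same coupling gives this bound with the distance equal to one. Summing over $j$ gives at most $C\Delta_t^-\sum_{h\ge1}e^{\kappa\eta h}k_h\le C\Delta_t^-$. Together with Steps 1 and 2, this proves (1).

**Step 4: fluctuations.** For two copies of a trajectory,
$$\Gamma_t-\Gamma_t'=(y_t-y_t')^\top(r_t-M_tz_{t+g})+y_t'^\top\{r_t-r_t'-(M_t-M_t')z_{t+g}\}+D_t'^\top\tilde z_{t+g}.$$
Substitute (7). Each resulting term has at most three unbounded factors. By Hölder's inequality and Lemma A.1 with $p=3q$, the statistic $\sum_tw_t\Gamma_t$ has $L^q$-influences
$$a_v=C\Big\{|w_v|+\eta\sum_{t>v}|w_t|e^{-2\kappa\eta(t-v)}+\eta\sum_{t\le v-g}|w_t|e^{-2\kappa\eta(v-g-t)}\Big\}.$$
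Young's inequality gives $\sum_va_v^2\le C\sum_tw_t^2$, and Lemma A.2 proves (2). ∎

### A.4 Proof of Theorem 2

**Part (a).** For $t$ in a segment $[t_1,t_2]$,
$$\Delta_t^-\le C\zeta/\eta+e^{-\kappa\eta(t-t_1)},\qquad\Delta_t^+\le C\zeta(g+1/\eta)+e^{-\kappa\eta(t_2+1-t-g)_+}.\tag{11}$$
Over the segment, the two exponentials sum to at most $C/\eta$ and $C(g+1/\eta)$ respectively. Their product is at most $e^{-\kappa\eta(\tau-g)}$. Averaging (1) therefore gives
$$|\mathbb E\widehat J-\bar J|\le C\big\{\eta^{-1}(g+\eta^{-1})\zeta(\zeta+1/\tau)+e^{-\kappa\eta(\tau-g)}+e^{-\delta g/2}\big\}.\tag{12}$$
Combine this with (2) for $q=2$ and equal weights. The regret is at most the sum of the two policies' estimation errors.

**Part (b).** States and actions lie in $\{0,1\}$, and the features are indicators. Actions are assigned by fair coins, $R_t=S_{t+1}$, and both $\nu$ and the initial laws are concentrated at 0.

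Action 0 leads to state 1 with a known probability $\theta\in[1/4,3/4]$. Action 1 leads to state 1 with probability $1/2$ from state 0, and with probability $1/2+x$ from state 1. The regime is $x=x_{i,t}\in[-1/4,1/4]$.

Assumptions 1 and 2 hold with $\delta=1/2$ and $\lambda=(1-\gamma)/16$, and $\operatorname{dist}(x,x')\le|x-x'|$. Let $\pi_a$ always choose action $a$. Solving the Bellman equations gives
$$J(\pi_0)=\frac\theta{1-\gamma},\qquad J(\pi_1)=h(x):=\frac1{2(1-\gamma)(1-\gamma x)}.$$
Both $h'$ and $h''$ are bounded below by a positive constant.

Consider two priors on the array $(x_{i,t})$. Suppose that their means of $\bar J(\pi_1)$ differ by $2\Lambda$, and that the corresponding standard deviations are at most $s$. Choose $\theta$ so that $J(\pi_0)$ is the midpoint of the means. This is possible because $(1-\gamma)h\in[2/5,2/3]$.

Under each prior, the expected regret is at least $\Lambda P(\text{the policy with the lower prior mean is chosen})-s$. If the two laws of the data are within $1/2$ in total variation, the minimax regret $\mathcal R$ therefore satisfies
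$$\mathcal R\ge\Lambda/4-s.\tag{13}$$
Comparing an estimate of $\bar J(\pi_1)$ with the known $J(\pi_0)$ gives regret at most the absolute estimation error. Thus (13), and all that follows, also holds for the minimax mean absolute error.

*Case 1: sampling error.* Take the two constant arrays $x\equiv\pm(NT)^{-1/2}/8$. The Kullback–Leibler divergence is at most $1/3$, so the total variation distance is below $1/2$. Here $s=0$, and $\mathcal R\ge c(NT)^{-1/2}$.

In the remaining cases the two priors give exactly the same law of the data. We use the fact that the likelihood is affine in each $x_{i,t}$.

*Case 2: short segments.* We match moments, as in Cai and Low (2011). Fix segments with lengths between $\tau$ and $2\tau-1$, and put $n=2\tau$. Independently on each segment, set $x=j/(4n)$ with probability $2^{1-n}\binom nj$. The index $j\in\{0,\dots,n\}$ is even under one prior and odd under the other.

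The likelihood of a segment, given its first state, is a polynomial in $x$ of degree below $n$. Its $n$th finite difference vanishes, so the data laws agree. By the mean value theorem for finite differences, for some $\tilde x\in[0,1/4]$,
$$2\Lambda=2^{1-n}(4n)^{-n}h^{(n)}(\tilde x)\ge(8n)^{-n}n!\,\gamma^n\ge\{\gamma/(8e)\}^{n}.$$
Independence across segments and Case 1 give $s\le C\sqrt{\tau/(NT)}\le C\sqrt\tau\,\mathcal R$. Hence (13) yields $\mathcal R\ge c\Lambda/\sqrt\tau\ge ce^{-C\tau}$.

*Case 3: drift.* Compare $x\equiv0$ with independent $x_{i,t}=\pm\zeta/4$, each sign having probability $1/2$. Both arrays lie in $\mathcal E(\tau,\zeta)$, and the data laws agree. Strong convexity gives $\Lambda\ge c\zeta^2$. Also $s\le C(NT)^{-1/2}\le C\mathcal R$, so $\mathcal R\ge c\zeta^2$.

*Case 4: drift next to a jump.* Mark the times $j(\tau+1)\le T-\tau$, $j\ge1$. Since $T\ge3\tau$, there are at least $T/(8\tau)$ of them. On successive unmarked intervals, let $x$ alternate between $1/8$ and $-1/8$. At the marked times use independent fair signs, with $x=\pm1/8$ under one prior and $x=\pm(1+\zeta)/8$ under the other.

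Attaching each marked time to its neighbouring interval of the same sign shows that the arrays lie in $\mathcal E(\tau,\zeta)$. The marked values have mean zero under both priors, so the data laws agree. Each marked time changes the mean of $h$ by at least $c\zeta$, since $h'(a)-h'(-a)\ge c$ for $a\in[1/8,1/4]$. Thus $\Lambda\ge c\zeta/\tau$. Again $s\le C(NT)^{-1/2}\le C\mathcal R$, so $\mathcal R\ge c\zeta/\tau$.

The four bounds together prove part (b). ∎

### A.5 Proof of Theorem 3

Put $\vartheta=\eta+g/\tau+g^2\zeta^2$, which tends to zero under the hypotheses. Let
$$\rho_t=\|y_t-y_t^*\|_6+\|z_{t+g}-z_t^*\|_6,$$
with $\rho_t=0$ outside $\{1,\dots,T\}$.

**Step 1: nuisance errors.** By (7), each coordinate of $y_t$ has $L^6$-influences $C\eta e^{-2\kappa\eta(t-v)}\mathbf 1(v<t)$. Lemma A.2 gives $\|y_t-\mathbb Ey_t\|_6\le C\sqrt\eta$.

Let $t$ lie in a segment starting at $t_1$. For $t_1\le v<t$,
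$$y_{v+1}-y_t^*=(I-\eta\bar M_t^\top)(y_v-y_t^*)-\eta(M_v-\bar M_t)^\top y_v.$$
Assumption 1 and the drift bound give $|\mathbb EM_v-\bar M_t|\le C\{\zeta(t-v)+e^{-\delta(v-t_1)}\}$. Centring $y_v$, we obtain
$$|\mathbb E(M_v-\bar M_t)^\top y_v|\le C\{\sqrt\eta+\zeta(t-v)+e^{-\delta(v-t_1)}\}.$$
Take expectations in the recursion and unroll it, using the deterministic case of Lemma A.1. This gives
$$|\mathbb Ey_t-y_t^*|\le C\{\sqrt\eta+\zeta/\eta+e^{-\kappa\eta(t-t_1)}\}.$$
Together with (10), (11) and $\eta g\ge1$, it follows that $\sum_t\rho_t^2\le CT\vartheta$.

**Step 2: the remainder.** By (5),
$$\sum_t(\Gamma_t-J_t-\xi_t)=\sum_t(y_t-y_t^*)^\top e_t+Z,\qquad Z=\sum_tD_t^\top(z_{t+g}-z_t^*).$$
The first sum on the right is a martingale with variance at most $CT\vartheta$. For two copies of the trajectory,
$$Z-Z'=\sum_t(D_t-D_t')^\top(z_{t+g}-z_t^*)+\eta^{-1}\sum_t(y_{t+1}'-y_t')^\top\tilde z_{t+g}.$$
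By (7), (8) and Hölder's inequality, the first sum contributes $L^2$-influences
$$C\Big\{\rho_v+\eta\sum_{t>v}e^{-2\kappa\eta(t-v)}\rho_t\Big\}.\tag{14}$$

Set $y_0^*=0$. Since $y_1'=0$ and $\tilde z_{T+g}=0$, summation by parts turns the second term into
$$\eta^{-1}\sum_{t=1}^T(y_t'-y_t^*)^\top(\tilde z_{t+g-1}-\tilde z_{t+g})+\eta^{-1}\sum_{t=1}^T(y_t^*-y_{t-1}^*)^\top\tilde z_{t+g-1}.$$
Now $\eta^{-1}(\tilde z_u-\tilde z_{u+1})$ equals $\psi_u-M_u\tilde z_{u+1}$ for $u\le T$, and zero afterwards. By (7), these two sums contribute influences
$$C\Big\{\rho_{v-g+1}+\eta\sum_{t\le v-g}e^{-2\kappa\eta(v-g-t)}\rho_t\Big\}\tag{15}$$
and
$$C\sum_{t\le v-g+1}e^{-2\kappa\eta(v-g+1-t)}|y_t^*-y_{t-1}^*|.\tag{16}$$

By Young's inequality, (14) and (15) have squared sums over $v$ at most $CT\vartheta$. In (16), increments within segments contribute at most $C\zeta/\eta\le Cg\zeta$ for each $v$.

The starts of segments contribute at most $C$ for each $v$, because they are at least $\tau$ apart and $\eta\tau\ge1$ eventually. Their contribution summed over $v$ is at most $CT/(\eta\tau)\le CTg/\tau$. Hence (16) also has squared sum at most $CT\vartheta$, and Lemma A.2 gives $\operatorname{Var}Z\le CT\vartheta$.

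By independence across subjects, $\widehat J-\bar J-(NT)^{-1}\sum_{i,t}\xi_{i,t}$ has variance at most $C\vartheta/(NT)$. Its mean is $o\{(NT)^{-1/2}\}$ by (12). This proves the first claim.

**Step 3: normality.** Ordered by subject and then by time, the $\xi_{i,t}$ are uniformly bounded martingale differences. Each is a function of $O_{i,t}$, so Lemma A.2 gives $(NT)^{-1}\sum_{i,t}\xi_{i,t}^2-\sigma^2\to0$ in probability.

A martingale difference array whose entries are bounded by constants tending to zero, and whose sum of squares tends to one in probability, has a standard normal limit (McLeish, 1974). Apply this to $\xi_{i,t}/(\sigma\sqrt{NT})$.

Finally,
$$\Gamma_t-f^\top z_{t+g}-\xi_t=(y_t-y_t^*)^\top e_t-y_t^\top M_t(z_{t+g}-z_t^*)$$
has $L^2$ norm at most $C\rho_t$. Step 1 then gives $\widehat\sigma^2-\sigma^2\to0$ in probability, and Slutsky's lemma completes the proof. ∎

### A.6 Proof of Theorem 4

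Let $\mathcal C$ be a true cluster $\mathcal C_k$ or a single subject in it, and let $\ell\le\tau_k^*$. Apply Theorem 1 with $q=3L$ and equal weights on this rectangle. By Assumption 3, the bias is at most $C(NT)^{-1/2}$. Markov's inequality gives $P(|X|>e\|X\|_q)\le e^{-q}$.

Hence, for sufficiently large $C_1$, the estimate $\widehat J(\pi;\mathcal C,\ell)$ is within $C_1\sqrt{L/(|\mathcal C|\ell)}$ of the corresponding average value, except with probability $e^{-3L}$. There are at most $2NT|\Pi|$ triples $(\mathcal C,\ell,\pi)$. All these bounds therefore hold together with probability at least $1-(NT)^{-1}$.

On this event, $\widehat\Pi(\mathcal C,\ell)$ contains $\pi_k^*$, and each of its members satisfies
$$\operatorname{Reg}(\pi;\mathcal C,\ell)\le4C_1\sqrt{L/(|\mathcal C|\ell)}.$$
The first fact links any two subjects in the same cluster. The second fact and the separation condition exclude links between clusters. Thus Step 4 recovers the partition.

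The intersection in Step 5 contains $\pi_k^*$ when $n=\tau_k^*$, so the selected $n$ is at least $\tau_k^*$. Consequently $\widehat\pi_k\in\widehat\Pi(\mathcal C_k,\ell)$ for every $\ell\le\tau_k^*$, which proves the regret bound. ∎
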